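# Budgeted Multi-Distribution Learning from Overlapping Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of learning a classifier whose worst error over $k$ target distributions is nearly optimal, when data sources have different prices and one sample can inform many targets. For VC dimension $d$, the optimal rate $\tilde\Theta((d+k)/\epsilon^2)$ was known when each target has a private source of unit price. For arbitrary targets, sources and prices, we prove that the minimax cost is $d\kappa+\Gamma$, up to polylogarithmic factors and a constant factor in the accuracy. Here $\kappa$ is the cost of evaluating one classifier on the most expensive target, and $\Gamma$ is the cost of evaluating it on all targets at once. Both are given by explicit convex programs. We also treat arbitrarily overlapping groups in an unknown population. For groups of mass at least $\gamma$, our algorithm uses $\tilde O((d+1/\gamma)/\epsilon^2)$ samples, where earlier results give $\tilde O(\min\{d+k,\,d/\gamma\}/\epsilon^2)$.

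## 1 Introduction

Multi-distribution learning (MDL) is a standard model for collaborative, fair and robust learning (Blum et al., 2017; Haghtalab et al., 2022). A learner adaptively samples from $k$ distributions and seeks a classifier whose largest error among them is nearly optimal. Its sample complexity for VC classes was posed as an open problem by Awasthi et al. (2023) and resolved by Zhang et al. (2024) and Peng (2024).

That theory assumes that all samples cost the same and that each sample serves one distribution. As an example where both assumptions fail, consider a diagnostic rule that must work for every subgroup defined by age, region and medical history. There are thousands of such subgroups, and each patient belongs to many. Records from the general population are cheap, while recruiting from a given subgroup has its own price. The question is how large a budget is needed and how to spend it.

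To our knowledge, the answer was not known for VC classes, even with equal prices. Existing bounds either charge separately for every subgroup, or multiply $d$ by the cost of covering all subgroups.

**Contribution:** We show that neither charge is necessary.

- For any targets, sources and prices, Algorithm 1 learns at cost $\tilde O(d\kappa+\Gamma)$ (Section 3). It accesses the class only through weighted empirical risk minimization (ERM).
- For overlapping groups in an unknown population, Algorithm 2 attains a closed-form bound without knowing the masses or overlaps of the groups (Section 4).
- We prove a matching lower bound for every class and every choice of targets, sources and prices (Section 5). Non-adaptive learners need a budget of order $d\Gamma$.

### 1.1 Related Work

Haghtalab et al. (2022) obtain $\tilde O((\log|\mathcal H|+k)/\epsilon^2)$ samples for a finite class $\mathcal H$. Their method needs no sample reuse, which is the main difficulty for VC classes. Awasthi et al. (2023) give the bounds $\tilde O(d/\epsilon^4+k/\epsilon^2)$ and $\tilde O(dk/\epsilon+(d+k)/\epsilon^2)$.

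The closest work is Zhang et al. (2024), who obtain $\tilde O((d+k)/\epsilon^2)$. They run Hedge against weighted ERM, reuse training data, and use divergences between iterates to bound the running maxima of the Hedge weights. We adopt this template. Their method may direct about $k/\epsilon^2$ samples to one distribution, however expensive it is, and it keeps a separate sample for each distribution. We pool the data, and we prove a bound on the running maxima that tolerates shared and much noisier feedback.

Harding et al. (2026) consider costly sources that differ in their mix of groups, which is the data model used here. They derive minimax sampling plans for estimating means through a $\chi^2$ effective sample size, and extend the approach to prediction for a single target. Kleinberg et al. (2026) learn a distribution from providers of conditional samples.

Multi-group learning (Tosh and Hsu, 2022; Okoroafor, 2026) uses only population samples and a separate benchmark for each group. Its rate is $\tilde O(d/(\gamma\epsilon^2))$ on groups of mass at least $\gamma$. Rittler and Chaudhuri (2023) study our objective when only labels are charged.

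Lattimore et al. (2016) use truncated importance weights, and a threshold between frequent and rare events, in causal bandits. Section 4 uses the cost-weighted form of that threshold, due to Jamshidi et al. (2024).

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, use $\langle\cdot,\cdot\rangle$ for the inner product, and set $0/0=0$. The notation $\tilde O$ hides powers of $\log(kd/\epsilon)$ only.

**Sources:** Let $\mathcal Z$ be a finite set of *strata*. Stratum $z$ has an unknown distribution $D_z$ on $\mathcal X\times\{0,1\}$. There are finitely many sources. Source $j$ has a price $c_j>0$ and a distribution $\pi_j$ on $\mathcal Z$. A query to it returns an independent triple $(z,x,y)$ with $z\sim\pi_j$ and $(x,y)\sim D_z$.

**Targets:** The targets are distributions $\mu_1,\dots,\mu_k$ on $\mathcal Z$. A randomized classifier $h:\mathcal X\to[0,1]$ predicts 1 with probability $h(x)$. Its errors are
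$$\ell_z(h)=\mathbb E_{D_z}|h(x)-y|,\qquad L_i(h)=\sum_z\mu_i(z)\ell_z(h).$$

**Problem setting:** Let $\mathcal H$ be a binary class of VC dimension $d\ge1$ satisfying the usual measurability conditions, and let $\mathrm{OPT}=\inf_{h\in\mathcal H}\max_iL_i(h)$. The learner knows $\mathcal H$, the prices and, except in Section 4, the $\pi_j$ and $\mu_i$. It queries adaptively and outputs a randomized classifier $\hat h$.

The learner is *$\epsilon$-successful* if, for every $(D_z)_z$, it achieves $\max_iL_i(\hat h)\le\mathrm{OPT}+\epsilon$ with probability at least $3/4$. The minimax cost $B^*(\epsilon)$ is the infimum of the budgets within which some learner is $\epsilon$-successful.

**Definition 1 (Cover).** A *plan* is a nonnegative real vector $n$ indexed by the sources. It has cost $\langle c,n\rangle$ and coverage $N_n=\sum_jn_j\pi_j$. It *$\epsilon$-covers* $\mu$ if
$$\langle\mu,f\rangle\le\epsilon\big(1+\langle N_n,f^2\rangle\big)\quad\text{for all }f\in[0,1]^{\mathcal Z}.\tag{1}$$
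Let $\Gamma_\epsilon$ be the least cost of a plan that $\epsilon$-covers all targets. Let $\kappa_\epsilon$ be the maximum over $i$ of the least cost of a plan that $\epsilon$-covers $\mu_i$. A cost is infinite if no such plan exists.

Condition (1) says that any change in the stratum errors that moves the target error by much more than $\epsilon$ is statistically detectable. It is a modulus of continuity in the sense of Donoho and Liu (1991). Clearly $\kappa_\epsilon\le\Gamma_\epsilon\le k\kappa_\epsilon$.

**Remark 1.** Maximizing over unconstrained $f$ shows that $\sum_z\mu(z)^2/N_n(z)\le4\epsilon^2$ implies (1). Standard MDL has $\mathcal Z=[k]$, point masses $\pi_i=\mu_i=\delta_i$ and unit prices. There $\kappa_\epsilon=1/(4\epsilon^2)$ and $\Gamma_\epsilon=k/(4\epsilon^2)$ for $\epsilon\le1/2$.

## 3 Learning from General Sources

Algorithm 1 buys data in *batches*. A batch of type $i\in[k]$ serves target $i$, and a batch of type 0 serves all targets. Section 3.1 specifies the batches and the functions $M_i$.

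In each round, the algorithm trains on a weighted mixture of the targets and audits the result on a small fresh batch. It buys further training data only when the weight of some target reaches a new maximum.

> **Algorithm 1: Budgeted MDL from General Sources**
>
> Let $\lambda=\ln(100kd/\epsilon)$, $\rho=54d\lambda$ and $b=C_0\lambda^5$, for a large absolute constant $C_0$. Let $T$ be the least power of two with $T\ge\lambda/\epsilon^2$.
>
> Start the training pool $\Pi$ with a type-0 batch of size $b$. Set $N=M_0$ and $\bar w_0=0$, and let $w_1$ be uniform on $[k]$. For $t=1,\dots,T$:
>
> 1. Set $\bar w_t(i)=\max\{\bar w_{t-1}(i),w_t(i)\}$ for all $i$.
> 2. For each $i$, buy a $\mathrm{Poisson}\big(\rho(\bar w_t(i)-\bar w_{t-1}(i))\big)$ number of type-$i$ batches of size $b$. For each batch, add its points to $\Pi$ and add $M_i$ to $N$.
> 3. Choose $h_t\in\mathcal H$ minimizing $\sum_{(z,x,y)\in\Pi}f_t(z)\mathbf 1\{h(x)\ne y\}$, with $f_t$ from (2).
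> 4. Buy a fresh type-0 *audit* batch of size $9\epsilon^2$ and compute $\hat R_t$ from (3).
> 5. Set $w_{t+1}(i)\propto w_t(i)\exp(\epsilon\hat R_t(i))$.
>
> Return $\hat h=\frac1T\sum_th_t$.

### 3.1 Sampling and weighting steps

**Definition 2 (Design).** An *$\epsilon$-design with prices $(\kappa,\Gamma)$* consists of functions $\nu_i,M_i\ge0$ on $\mathcal Z$, for $i\in[k]$, such that
$$\text{(a) }\|\nu_i-\mu_i\|_1\le2\epsilon,\quad\text{(b) }\nu_i\le2\epsilon M_i,\quad\text{(c) }\sum_z\frac{\nu_i^2}{M_i}\le9\epsilon^2,\quad\text{(d) }\sum_zM_i\le\frac2{\epsilon^2}.$$
With $M_0=\max_iM_i$, the learner must also have the following access.

- It knows the ratios $\nu_i/M_0$ and $M_i/M_0$.
- For $i\in\{0,\dots,k\}$ and $r>0$, it can buy a *type-$i$ batch of size $r$*: an independent Poisson process with intensity $r\theta_iM_i(z)D_z(dx,dy)$. Here $\theta_0=1$, and the other $\theta_i\in[1-\epsilon,1+\epsilon]$ are fixed but may be unknown.
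- Such a batch has expected cost at most $r\Gamma$ if $i=0$, and at most $r\kappa$ otherwise.

**Lemma 1.** If $\epsilon\le1/4$ and $\Gamma_\epsilon<\infty$, there is an $\epsilon$-design with prices $(\kappa_\epsilon,\Gamma_\epsilon)$.

The training weights and the audit estimates are
$$f_t(z)=1-\Big(\sum_iw_t(i)\,e^{-\nu_i(z)/(\epsilon N(z))}\Big)^d,\tag{2}$$
$$\hat R_t(i)=\frac1{9\epsilon^2}\sum_{(z,x,y)\in\text{audit batch}}\frac{\nu_i(z)}{M_0(z)}\mathbf 1\{h_t(x)\ne y\}.\tag{3}$$
Both depend only on the known ratios.

To first order, $f_t$ is proportional to the pooled importance weight of Veach and Guibas (1995). Its exact form makes it bounded, and makes it an average of functions that each involve at most $d$ targets. This lets us apply Maurey's empirical method (Pisier, 1981) and avoid a union bound over the $k$-dimensional simplex.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every $\epsilon\le1/4$ and every $\epsilon$-design with prices $(\kappa,\Gamma)$. With probability at least $9/10$, Algorithm 1 spends at most $C(\lambda^9d\kappa+\lambda^5\Gamma)$ and achieves $\max_iL_i(\hat h)\le\mathrm{OPT}+C\epsilon$. Consequently,
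$$B^*(C\epsilon)=\tilde O(d\kappa_\epsilon+\Gamma_\epsilon).$$

Appendix B contains the proofs.

**Remark 2.** Suppose the sources are the targets themselves, at unit price. Put $\bar\mu=\max_i\mu_i$ and $k_{\rm eff}=\sum_z\bar\mu(z)\le k$. Let $\mu_w$ be the mixture of targets that maximizes $\sum_z\bar\mu\ln\mu_w$. First-order optimality gives
$$\sum_z\mu_i^2/\mu_w\le\sum_z\bar\mu\mu_i/\mu_w\le k_{\rm eff}\quad\text{for all }i.$$
By Remark 1, $\Gamma_\epsilon\le k_{\rm eff}/(4\epsilon^2)$. So Theorem 1 gives $\tilde O((d+k_{\rm eff})/\epsilon^2)$ samples. The bound of Zhang et al. (2024) is the case of disjoint targets.

## 4 Learning from an Unknown Population

Now let $\mathcal Z=\{0,1\}^k$ record membership in the groups $A_i=\{z:z_i=1\}$. The population distribution $P$ on $\mathcal Z$ is arbitrary and unknown, with $q_i=P(A_i)>0$. The targets are $\mu_i=P(\cdot\mid A_i)$. A population sample costs 1, and a sample from group $i$ costs $c_i\ge1$. Define
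$$\bar\kappa=\max_i\min\{c_i,1/q_i\},\qquad\tau=\min\Big\{s>0:\sum_ic_i\mathbf 1\{q_i<1/s\}\le s\Big\}.$$
The quantity $\tau$ is the threshold of Jamshidi et al. (2024). The definitions give $1\le\bar\kappa\le\tau\le k\bar\kappa$.

> **Algorithm 2: Budgeted MDL from an Unknown Population**
>
> 1. Let $K=\lceil16\epsilon^{-2}\ln(20k)\rceil$. Draw population samples one at a time, and let $s_i$ be the time at which the $K$-th member of $A_i$ appears.
> 2. Stop at the first time $s$ with $\sum_{i:s_i>s}c_i\le s/K$.
> 3. Set $\hat\tau=s/K$, $F=\{i:s_i\le s\}$, and $\hat q_i=K/s_i$ for $i\in F$.
> 4. Run Algorithm 1 with the design of Appendix C. It audits the groups in $F$ through the population, and the other groups through their own sources.

**Theorem 2.** There is an absolute constant $C$ such that, for $\epsilon\le1/4$ and with probability at least $4/5$, Algorithm 2 achieves $\max_iL_i(\hat h)\le\mathrm{OPT}+C\epsilon$ and spends
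$$\tilde O\big((d\bar\kappa+\tau)/\epsilon^2\big).$$

**Remark 3.** In this model, Zhang et al. (2024) give $\tilde O((d+k)\bar\kappa/\epsilon^2)$, and uniform convergence on every group gives $\tilde O(d\tau/\epsilon^2)$. Theorem 2 is never worse than either, up to logarithms.

With unit prices and all $q_i\ge\gamma$, we have $\tau\le\min\{k,1/\gamma\}$. For $k=d^2$ groups of mass $1/d$, both earlier bounds are $\tilde O(d^2/\epsilon^2)$, while ours is $\tilde O(d/\epsilon^2)$.

## 5 Lower Bounds

**General sources:** Call a learner *non-adaptive* if it chooses its numbers of queries independently of the data.

**Theorem 3.** For every class of VC dimension $d\ge1$, all targets, sources and prices, and every $\epsilon\le1/200$,
$$B^*(\epsilon)\ge\max\{(d-1)\kappa_{100\epsilon},\ \Gamma_{100\epsilon}\}\ge\tfrac13\big(d\kappa_{100\epsilon}+\Gamma_{100\epsilon}\big).$$
A non-adaptive $\epsilon$-successful learner needs a budget of at least $(d-1)\Gamma_{100\epsilon}$. A budget of $\tilde O(d\Gamma_{\epsilon/C})$ suffices for one, where $C$ is an absolute constant.

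**Unknown population:** Theorem 2 is tight for every vector of masses and prices.

**Corollary 1.** Suppose $P(A_i\cap A_j)\le q_iq_j$ for all $i\ne j$, as holds for disjoint or independent groups. Then $B^*(\epsilon)=\Omega((d\bar\kappa+\tau)/\epsilon^2)$ for $\epsilon\le1/200$, even if $P$ is known.

Appendix D proves both statements.

## 6 Conclusion

Learning for $k$ targets costs about as much as learning for the most expensive one, plus evaluating a single classifier on all of them. The characterization is worst-case over the stratum distributions and allows randomized classifiers. It holds up to polylogarithmic factors in the budget and constant factors in the accuracy, neither of which we optimized. General sources with unknown compositions, beyond the model of Section 4, remain open.

## Appendix A. Technical preliminaries

Let $\Pi$ be a Poisson process with intensity $\Lambda$ of finite total mass $|\Lambda|$. Write $\Pi(g)$ for the sum of $g$ over its points and $\Lambda(g)=\int g\,d\Lambda$. Campbell's formula gives $\mathbb Ee^{\Pi(g)}=e^{\Lambda(e^g-1)}$. Hence
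$$\mathbb Ee^{\Pi(g)-\Lambda(g)}\le e^{\Lambda(g^2)}\quad\text{whenever }|g|\le1.\tag{4}$$
Let $e_h(z,x,y)=\mathbf 1\{h(x)\ne y\}$.

**Lemma 2.** For $f:\mathcal Z\to[0,1]$ and $\xi>0$,
$$\Pr\Big(\sup_{h\in\mathcal H}|\Pi(fe_h)-\Lambda(fe_h)|>2\Lambda(f^2)+\xi\Big)\le2(2|\Lambda|+2d)^de^{-\xi}.$$

*Proof.* Let $S$ be the supremum and $\Pi'$ an independent copy of $\Pi$. By Jensen's inequality, $\mathbb Ee^S\le\mathbb E\exp\sup_h|\Pi(fe_h)-\Pi'(fe_h)|$.

The union of $\Pi$ and $\Pi'$ has intensity $2\Lambda$. Given its $n$ points, their signs in the difference are independent and uniform. By Sauer's lemma, the $e_h$ take at most $(n+1)^d$ patterns on these points. Using $\cosh x\le e^{x^2/2}$, then Cauchy–Schwarz and $e^{f^2}-1\le2f^2$,
$$\mathbb Ee^S\le2\,\mathbb E\big[(n+1)^de^{(\Pi+\Pi')(f^2)/2}\big]\le2\big(\mathbb E(n+1)^{2d}\big)^{1/2}e^{2\Lambda(f^2)}.$$
For $n\sim\mathrm{Poisson}(\alpha)$, the identity $\mathbb E[n\,g(n)]=\alpha\,\mathbb Eg(n+1)$ gives
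$$\mathbb E(n+a)^p\le(\alpha+a)\,\mathbb E(n+a+1)^{p-1}.$$
Iterating, $\mathbb E(n+1)^{2d}\le(2|\Lambda|+2d)^{2d}$. Markov's inequality finishes the proof. ∎

## Appendix B. Proofs of Section 3

**Proof of Lemma 1.** Suppose a plan with coverage $N$ $\epsilon$-covers $\mu$, and let $\nu=\min\{\mu,2\epsilon N\}$. Apply (1) to $f=\nu/(2\epsilon N)$, taking $f=1$ where $N=0$. Since $f=1$ wherever $\nu\ne\mu$, we obtain
$$\sum_z(\mu-\nu)+\frac1{4\epsilon}\sum_z\frac{\nu^2}N\le\epsilon.\tag{5}$$

Let $n^i$ be a cheapest plan covering $\mu_i$, and $n^0$ a cheapest plan covering all targets. Define
$$M_i=\min\{N_{n^i},N_{n^0},\mu_i/\epsilon^2\},\qquad\nu_i=\min\{\mu_i,2\epsilon M_i\}.$$
Properties (b) and (d) are immediate.

For the others, partition the strata by which term attains the minimum in $M_i$. By (5), each of the first two parts contributes at most $\epsilon$ to (a) and $4\epsilon^2$ to (c). On the third part, $\nu_i=\mu_i$ and $\nu_i^2/M_i=\epsilon^2\mu_i$. This proves (a) and (c).

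To buy a batch of type $i\in\{0,\dots,k\}$ and size $r$, query each source $j$ a $\mathrm{Poisson}(rn^i_j)$ number of times. Keep each point with probability $M_i(z)/N_{n^i}(z)\le1$. This gives $\theta_i=1$ and expected cost $r\langle c,n^i\rangle$. ∎

For the rest of this appendix, fix a design and omit strata with $M_0=0$, on which all $\nu_i$ vanish. Let $R_i(h)=\sum_z\nu_i(z)\ell_z(h)$. By (a), $|R_i-L_i|\le2\epsilon$ and $0\le R_i\le3/2$.

A subscript $w$ denotes averaging over $i\sim w$, as in $R_w$, $\nu_w$ and $M_w$. Put
$$\phi(w)=\inf_{h\in\mathcal H}R_w(h),\qquad v=\sup_w\phi(w)\le\mathrm{OPT}+2\epsilon.$$
Every mixture $h$ of hypotheses satisfies $\max_iR_i(h)\ge v$.

We first analyze an *ideal run*. It follows Algorithm 1, except that whenever $h_t$ violates
$$R_{w_t}(h_t)\le\phi(w_t)+66\epsilon,\tag{6}$$
it is replaced, before the audit, by a hypothesis satisfying (6).

**Lemma 3.** In the ideal run,
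$$\mathbb E\max_iR_i(\hat h)\le v+71\epsilon,\qquad\mathbb E\sum_i\bar w_T(i)\le\bar S:=\big(1+\sqrt{274\lambda}\,\log_2T\big)^2.$$

*Proof.* Let $\mathbb E_t$ condition on everything before the $t$-th audit. Then $\mathbb E_t\hat R_t(i)=R_i(h_t)$. Each point contributes at most $\nu_i/(9\epsilon M_0)\le1$ to $\epsilon\hat R_t(i)$. So (4) and (c) give
$$\mathbb E_t\exp\big(\pm\epsilon(\hat R_t(i)-R_i(h_t))\big)\le e^{\epsilon^2}.\tag{7}$$
We use no independence across $i$. Note also that $\ln k\le\lambda\le T\epsilon^2\le2\lambda$.

*Step 1: accuracy.* Let
$$\Phi_t=\ln\Big(\frac1k\sum_i\exp\Big(\epsilon\sum_{s<t}\hat R_s(i)\Big)\Big),\qquad\Delta_t=v-\mathbb E\phi(w_t)\ge0.$$
By Jensen's inequality, (7) and Hoeffding's lemma,
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\epsilon^2+\ln\sum_iw_t(i)e^{\epsilon R_i(h_t)}\le\epsilon R_{w_t}(h_t)+2\epsilon^2.$$
With (6), this yields
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\epsilon v-\epsilon\Delta_t+68\epsilon^2.\tag{8}$$
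Summing over $t$,
$$\epsilon\,\mathbb E\max_i\sum_t\hat R_t(i)\le\mathbb E\Phi_{T+1}+\ln k\le\epsilon Tv-\epsilon\sum_t\Delta_t+69T\epsilon^2.\tag{9}$$
The negative sign in (7) gives
$$\epsilon\,\mathbb E\max_i\sum_t\big(R_i(h_t)-\hat R_t(i)\big)\le\ln k+T\epsilon^2\le2T\epsilon^2.$$
Adding this to (9) proves the first claim.

*Step 2: the weights move slowly.* For any fixed $w$, the left side of (9) is at least $\epsilon\sum_t\mathbb ER_w(h_t)\ge\epsilon T\phi(w)$. Taking the supremum over $w$ shows that $\epsilon\sum_t\Delta_t\le69T\epsilon^2$. Thus the numbers $\beta_s=\epsilon\Delta_s+68\epsilon^2$ satisfy $\sum_{s\le T}\beta_s\le274\lambda$.

For $s<t$,
$$\mathrm{KL}(w_s\|w_t)=\Phi_t-\Phi_s-\epsilon\sum_{r=s}^{t-1}\langle w_s,\hat R_r\rangle.$$
For $r\ge s$ we have $\mathbb E\langle w_s,\hat R_r\rangle=\mathbb ER_{w_s}(h_r)\ge v-\Delta_s$. Together with (8), this gives
$$\mathbb E\|\sqrt{w_s}-\sqrt{w_t}\|_2^2\le\mathbb E\,\mathrm{KL}(w_s\|w_t)\le(t-s)\beta_s.\tag{10}$$

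*Step 3: chaining.* We apply the Rademacher–Menshov argument on a randomly shifted grid. Write $T=2^J$ and draw $\sigma$ uniformly from $\{0,\dots,T-1\}$, independently of the run. Define
$$G_j=\{t\in[T]:t\equiv\sigma\bmod2^j\},\qquad a_j(i)=\max_{t\in G_j}\sqrt{w_t(i)}.$$
For $j<J$, every point of $G_j\setminus G_{j+1}$ is at distance $2^j$ from a point of $G_{j+1}$. Hence
$$a_j(i)\le a_{j+1}(i)+\Big(\sum_{s\in G_j,\ s+2^j\le T}\big(\sqrt{w_{s+2^j}(i)}-\sqrt{w_s(i)}\big)^2\Big)^{1/2}.$$
Each $s$ lies in $G_j$ with probability $2^{-j}$. By Minkowski's inequality and (10),
$$(\mathbb E\|a_j\|_2^2)^{1/2}\le(\mathbb E\|a_{j+1}\|_2^2)^{1/2}+\Big(\sum_s\beta_s\Big)^{1/2}.$$
Finally, $\|a_J\|_2=1$ and $\|a_0\|_2^2=\sum_i\bar w_T(i)$. ∎

Let $u_t(i)$ count the type-$i$ training batches bought through round $t$. For an integer vector $u\ge0$, write $N^u=M_0+\sum_iu(i)M_i$. The function $N$ used in round $t$ is $N^{u_t}$.

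Most targets may receive no batch at all. The next lemma shows that the pool still covers their mixture.

**Lemma 4.** With probability at least $49/50$, every round of the ideal run satisfies
$$\sum_z\nu_{w_t}^2/N^{u_t}\le\epsilon^2/d.\tag{11}$$

*Proof.* For each $z$, let
$$Y_t(z)=\sum_i\frac{M_i(z)}{M_0(z)}\Big(\frac\rho2\bar w_t(i)-u_t(i)\Big),\qquad Y(z)=\max_{0\le t\le T}Y_t(z)\ge0.$$
If $n\sim\mathrm{Poisson}(\alpha)$ and $x\in[0,1]$, then $\mathbb Ee^{-xn}=e^{-\alpha(1-e^{-x})}\le e^{-\alpha x/2}$. So $e^{Y_t(z)}$ is a supermartingale started at 1. Ville's inequality gives $\Pr(Y(z)\ge y)\le e^{-y}$, and therefore $\mathbb Ee^{Y(z)/2}\le2$.

By the definition of $Y$,
$$\frac\rho2M_{w_t}\le\sum_iu_t(i)M_i+YM_0\le(1+Y)N^{u_t}.$$
Cauchy–Schwarz gives $\nu_w^2\le M_w\sum_iw(i)\nu_i^2/M_i$. Combining the two,
$$\sum_z\frac{\nu_{w_t}^2}{N^{u_t}}\le\frac{18\epsilon^2}\rho\big(1+\max_i\bar Y_i\big),\qquad\bar Y_i:=\sum_z\frac{\nu_i^2}{9\epsilon^2M_i}\,Y.$$
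The coefficients in $\bar Y_i$ sum to at most 1 by (c). Convexity then gives $\mathbb Ee^{\bar Y_i/2}\le2$. So $\max_i\bar Y_i\le2\lambda$, except with probability $2ke^{-\lambda}\le1/50$. Since $\rho=54d\lambda$, (11) follows. ∎

Draw all training batches in advance, as one independent sequence for each type. Let $\Pi^u$ consist of the initial batch and the first $u(i)$ batches of each type $i\in[k]$. Set
$$U=\lceil50\rho\bar S\rceil=O(d\lambda^4),$$
which does not depend on $C_0$.

**Lemma 5.** If $C_0$ is large enough, the following holds with probability at least $49/50$. In every round in which $\|u_t\|_1\le U$ and (11) holds, the minimizer in line 3 satisfies (6).

*Proof.* Fix $u$ with $\|u\|_1\le U$ and write $N=N^u$. The process $\Pi^u$ has intensity $bN'(z)D_z$ for some $N'$ with $|N'-N|\le\epsilon N$. By (d), its total mass is at most $3b(k+U)/\epsilon^2$.

For a tuple $I=(i_1,\dots,i_d)\in[k]^d$, define
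$$g_I=\frac{\nu_{i_1}+\dots+\nu_{i_d}}{\epsilon N},\qquad f_I=1-e^{-g_I}\in[0,1].$$
There are at most $(k+1)^{U+d}$ pairs $(u,I)$. Apply Lemma 2 to each with $\xi=bd$. The total failure probability is at most
$$2(k+1)^{U+d}\big(6b(k+U)/\epsilon^2+2d\big)^de^{-bd}.$$
The logarithm of the factor multiplying $e^{-bd}$ is $O(d\lambda^5+d\ln C_0)$. Since $bd=C_0d\lambda^5$, the bound is at most $1/50$ for a large absolute constant $C_0$. Assume that no failure occurs.

Since $g_I-g_I^2/2\le f_I\le g_I$, we have
$$|N'f_I-Ng_I|\le\epsilon Ng_I+\tfrac12Ng_I^2,\qquad2N'f_I^2\le\tfrac52Ng_I^2.$$
Therefore, for all $u$, $I$ and $h$,
$$\Big|\frac1b\Pi^u(f_Ie_h)-\sum_zNg_I\,\ell_z(h)\Big|\le\epsilon\sum_zNg_I+3\sum_zNg_I^2+d.\tag{12}$$

Now take $u=u_t$ and average (12) over $I\sim w_t^{\otimes d}$. This is valid although $w_t$ depends on the data, because (12) holds for all pairs at once. The average of $f_I$ is exactly $f_t$, and the average of $Ng_I$ is $d\nu_{w_t}/\epsilon$. By (11), (c) and $N\ge M_i$, the average of $\sum_zNg_I^2$ is at most
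$$\frac1{\epsilon^2}\Big(d^2\sum_z\frac{\nu_{w_t}^2}N+d\max_i\sum_z\frac{\nu_i^2}N\Big)\le10d.$$
Multiplying by $\epsilon/d$, we get for every $h\in\mathcal H$
$$\Big|\frac\epsilon{bd}\Pi^{u_t}(f_te_h)-R_{w_t}(h)\Big|\le\Big(\frac32+30+1\Big)\epsilon\le33\epsilon.$$
So the empirical minimizer satisfies (6). ∎

**Proof of Theorem 1.** In the ideal run, $\mathbb E\|u_T\|_1=\rho\,\mathbb E\sum_i\bar w_T(i)\le\rho\bar S$. The decision to buy a batch is independent of that batch and of its cost. So the expected total cost is at most
$$\bar B=(b+9\epsilon^2T)\Gamma+b\rho\bar S\kappa=O(\lambda^5\Gamma+\lambda^9d\kappa).$$

By Markov's inequality and Lemma 3, each of the following fails with probability at most $1/50$:

- $\|u_T\|_1\le U$;
- the total cost is at most $50\bar B$;
- the nonnegative variable $\max_iR_i(\hat h)-v$ is at most $3550\epsilon$.

With probability at least $9/10$, these three events and those of Lemmas 4 and 5 all hold. In that case no hypothesis is ever replaced. So Algorithm 1, run with the same randomness, coincides with the ideal run. It spends at most $50\bar B$ and achieves $\max_iL_i(\hat h)\le\mathrm{OPT}+3554\epsilon$.

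For the bound on $B^*$, use the design of Lemma 1 and halt before any query that would exceed the budget $50\bar B$. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorem 2.** Define all $s_i$ on an infinite stream of population samples. Apply binomial Chernoff bounds at the times $\lfloor(1\pm\epsilon/2)K/q_i\rfloor$. They give
$$\Pr\big(|q_is_i/K-1|>\epsilon/2\big)\le2e^{-\epsilon^2K/16}\le\frac1{10k}.$$
So with probability at least $9/10$, $|q_is_i/K-1|\le\epsilon/2$ for every $i$. Fix such a stream. All later samples are drawn independently of it.

*The first phase.* By time $\lceil2K\tau\rceil$, every group with $q_i\ge1/\tau$ has appeared $K$ times. The remaining groups have total price at most $\tau$, so the stopping condition holds. Hence $\hat\tau\le3\tau$, and this phase costs at most $3K\tau$. Moreover:

- if $i\in F$, then $\hat q_i\ge1/\hat\tau$ and $|q_i/\hat q_i-1|\le\epsilon/2$;
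- if $i\notin F$, then $c_i\le\hat\tau<s_i/K\le2/q_i$.

*The design.* For each $i\notin F$, add a new stratum $z^{(i)}$ whose distribution is the law of $(x,y)$ given $A_i$. Represent target $i$ by the point mass at $z^{(i)}$, which leaves $L_i$ unchanged. Define
$$\nu_i=P\mathbf 1_{A_i}/\hat q_i\ \ (i\in F),\qquad\nu_i=\delta_{z^{(i)}}\ \ (i\notin F),\qquad M_i=\nu_i/\epsilon^2.$$
Then $\|\nu_i-\mu_i\|_1\le\epsilon/2$, and (a)–(d) follow. The unknown factor $P(z)$ cancels in $\nu_i/M_0$ and $M_i/M_0$, so the learner knows these ratios.

*The batches.* A batch of size $r$ is bought as follows.

- **Type $i\notin F$.** Draw $\mathrm{Poisson}(r/\epsilon^2)$ samples from group $i$ and assign them the stratum $z^{(i)}$.
- **Type $i\in F$ with $c_i\ge1/\hat q_i$.** Draw $\mathrm{Poisson}(r/(\hat q_i\epsilon^2))$ population samples and keep those in $A_i$.
- **Type $i\in F$ with $c_i<1/\hat q_i$.** Draw $\mathrm{Poisson}(r/\epsilon^2)$ samples from group $i$.
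- **Type 0.** Draw $\mathrm{Poisson}(r\hat\tau/\epsilon^2)$ population samples. Keep each with probability $\max_{i\in F}\mathbf 1_{A_i}(z)/(\hat q_i\hat\tau)\le1$, read as 0 if $F$ is empty. Add one batch of size $r$ of each type $i\notin F$.

In the third case, $\theta_i=\hat q_i/q_i\in[1-\epsilon,1+\epsilon]$. In the other cases, $\theta_i=1$.

A batch of type $i\in[k]$ has expected cost at most $2r\bar\kappa/\epsilon^2$. A batch of type 0 has expected cost at most $2r\hat\tau/\epsilon^2\le6r\tau/\epsilon^2$. Theorem 1 with prices $(2\bar\kappa/\epsilon^2,\,6\tau/\epsilon^2)$ completes the proof. ∎

## Appendix D. Proofs of Section 5

Put $\epsilon'=100\epsilon$. We use two facts.

First, suppose $f$ violates (1) at level $\epsilon'$. Multiply $f$ by $\alpha=\epsilon'/\langle\mu,f\rangle<1$, which does not depend on $n$. The rescaled function satisfies
$$\langle\mu,f\rangle=\epsilon',\qquad\langle N_n,f^2\rangle\le\alpha-\alpha^2\le1/4.\tag{13}$$

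Second, consider the learner's transcripts under two instances. By the chain rule, their KL divergence is $\sum_j\bar n_j\mathrm{KL}_j$. Here $\bar n_j$ is the expected number of queries to source $j$ under the first instance, and $\mathrm{KL}_j$ is the divergence of one such query. For Bernoulli laws, $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$ when $p'\in[1/4,3/4]$.

**Proof of Theorem 3.** Fix an $\epsilon$-successful learner with budget $B$. Let $x_0,\dots,x_{d-1}$ be shattered by $\mathcal H$.

*The term $\Gamma$.* In the first instance, every stratum has $x=x_0$ and $\Pr(y=1)=\frac12-2\epsilon$. The excess error of $\hat h$ is $4\epsilon\hat h(x_0)$. So the event $E=\{\hat h(x_0)\le1/4\}$ has probability at least $3/4$. Let $\bar n$ be the vector of expected query counts, so that $\langle c,\bar n\rangle\le B$.

If $B<\Gamma_{\epsilon'}$, then $\bar n$ fails to cover some $\mu_i$. Take $f$ as in (13). In the second instance, change the label probability in stratum $z$ to $\frac12-2\epsilon+f(z)/4$.

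Predicting 1 shows that $\mathrm{OPT}\le\frac12+2\epsilon$ in this instance. On $E$, however,
$$L_i(\hat h)=\tfrac12+23\epsilon\big(1-2\hat h(x_0)\big)>\mathrm{OPT}+\epsilon.$$
So $E$ now has probability at most $1/4$. But the KL divergence between the transcripts is at most $\langle N_{\bar n},f^2\rangle/3\le1/12$. This contradicts Pinsker's inequality.

*The term $(d-1)\kappa$.* Let $d\ge2$ and suppose $B<(d-1)\kappa_{\epsilon'}$. Then some target $\mu_i$ is covered by no plan in the compact convex set $\mathcal N=\{n\ge0:\langle c,n\rangle\le B/(d-1)\}$.

The function $\langle\mu_i,f\rangle-\epsilon'(1+\langle N_n,f^2\rangle)$ is continuous, affine in $n$ and concave in $f$. By the minimax theorem, a single $f$ violates (1) for all $n\in\mathcal N$. After rescaling, it satisfies (13) for all $n\in\mathcal N$.

For $\sigma\in\{0,1\}^{d-1}$, define $D_z$ as follows.

- With probability $1/2$, let $x=x_0$ and $\Pr(y=1)=f(z)/4$.
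- Otherwise, let $x=x_l$ for a uniform $l\in[d-1]$, and $\Pr(y=\sigma_l)=\frac12+f(z)/4$.

The hypothesis with labels $(0,\sigma)$ is Bayes optimal and has error exactly $1/4$ in every stratum. So $\mathrm{OPT}=1/4$, whatever the other targets are.

Let $\Delta=\frac1{d-1}\sum_l|\hat h(x_l)-\sigma_l|$. Then $L_i(\hat h)-\mathrm{OPT}\ge\langle\mu_i,f\rangle\Delta/4=25\epsilon\Delta$. Success therefore forces $\mathbb E\Delta\le\frac1{25}+\frac14=0.29$ for every $\sigma$.

Under any $\sigma$, the expected query counts satisfy $\bar n/(d-1)\in\mathcal N$. Flipping one coordinate of $\sigma$ thus changes the transcript by a KL divergence of at most
$$\frac1{2(d-1)}\cdot\frac43\langle N_{\bar n},f^2\rangle\le\frac16.$$
By Pinsker's inequality, the total variation distance is below $0.29$. Averaging over $\sigma$, as in Assouad's lemma, gives $\mathbb E\Delta\ge(1-0.29)/2>0.29$, a contradiction.

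The second inequality in the theorem follows from $\kappa_{\epsilon'}\le\Gamma_{\epsilon'}$.

*Non-adaptive learners.* Here $\bar n$ is the same under every instance. If $B<(d-1)\Gamma_{\epsilon'}$, then $\bar n/(d-1)$ fails to cover some target. Take $f$ from (13) and repeat the preceding construction to reach the same contradiction.

For the upper bound, use the $\epsilon$-design of Lemma 1 and buy one type-0 batch $\Pi$ of size $r=C_1d\lambda$, with $C_1$ a large absolute constant. Apply Lemma 2 with $\xi=r$ to each $f=\nu_i/(2\epsilon M_0)$, for which $\Lambda(f^2)\le9r/4$. With probability at least $9/10$,
$$\big|(2\epsilon/r)\,\Pi(fe_h)-R_i(h)\big|\le11\epsilon\quad\text{for all }i\text{ and }h.$$
Minimizing the largest of these estimates over $\mathcal H$ gives excess error at most $26\epsilon$. The cost is at most $10r\Gamma_\epsilon$ with probability at least $9/10$. Rescaling $\epsilon$ finishes the proof. ∎

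**Proof of Corollary 1.** Suppose $n$ $\epsilon'$-covers $\mu_i$, and put $n'=4\epsilon'^2n$. Take $f=2\epsilon'\mathbf 1_{A_i}$ in (1). Every source other than $i$, including the population, hits $A_i$ with probability at most $q_i$. Hence
$$1\le n'_i+q_i\sum_{j\ne i}n'_j.\tag{14}$$
All prices are at least 1, so the right side is at most $\max\{1/c_i,q_i\}\langle c,n'\rangle$. This gives $4\epsilon'^2\kappa_{\epsilon'}\ge\bar\kappa$.

Now suppose $n$ covers all targets and $\langle c,n'\rangle<\tau/4$. By (14), every group with $q_i<2/\tau$ has $n'_i>1/2$. By the minimality of $\tau$, these groups have total price above $\tau/2$. Thus $\langle c,n'\rangle>\tau/4$, a contradiction. So $4\epsilon'^2\Gamma_{\epsilon'}\ge\tau/4$, and Theorem 3 gives the claim. ∎
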